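# Cubic convergence of a deformed Halley method for Bellman equations with transversal switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deformed Halley method for Bellman equations $-\Delta u+\max_i(b_i\cdot\nabla u+c_iu-g_i)=f$ with finitely many controls, in any dimension. The first derivative of this nonlinearity jumps. Assume that the optimal control switches transversally, across disjoint interior hypersurfaces. We prove local convergence with R-order at least three in two cases: for every parameter $\lambda>-1$, $\lambda\ne0$, when the drift is not controlled; and for controlled drift when $\lambda=-2/3$ and near-ties are decided in favour of the current control. Without that tie rule, the order for controlled drift is at least $5/2$ for all these $\lambda$, and at least $1+\sqrt3$ for $\lambda=-2/3$. Transversality alone, which is generic, makes Howard's policy iteration R-quadratically convergent. Examples in which the orders two and three are exact are included.

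*Keywords:* deformed Halley method, policy iteration, Bellman equation, bang-bang control, local convergence.

*2020 MSC:* 65J15, 49M15, 49L12, 35J61.

## 1. Introduction

Let $F$ be an operator between Banach spaces. A local analysis of an iteration for

$$F(u)=0 \tag{1.1}$$

has two questions to answer: from where the iteration converges, and how fast. For smooth $F$, Newton's method has order two. Halley's method has order three, but it needs $F''$. The deformed Halley method (DHM) of Zhao and Wu [17] replaces $F''$ by a difference quotient of $F'$. For $\lambda\neq0$ and $\mu=-1/(2\lambda)$ it reads

$$\begin{aligned}
y_n&=u_n-F'(u_n)^{-1}F(u_n),\\
z_n&=u_n+\lambda(u_n-y_n),\\
A_n&=(1-\mu)F'(u_n)+\mu F'(z_n),\\
u_{n+1}&=u_n-A_n^{-1}F(u_n).
\end{aligned}\tag{1.2}$$

This is a rearrangement of the scheme in [1] with $\alpha=1$. The value $\lambda=-1/2$ gives the midpoint method, and $\lambda=-2/3$ gives the node used by Jarratt [11].

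Such methods are usually analysed under one of two conditions, with $0<p\le1$:

$(\mathcal C_1)$ $F'$ is Hölder continuous with exponent $p$;

$(\mathcal C_2)$ $F''$ exists and is Hölder continuous with exponent $p$.

Under $(\mathcal C_2)$, Halley-type methods have order $2+p$; see [17], and [13] for generalized equations. Since (1.2) does not contain $F''$, Argyros and George [1] asked what survives under $(\mathcal C_1)$. For $\alpha$ near $-1$ they found a convergence ball and error bounds of order $1+p$. This leaves open whether the third order, which is the purpose of the method, can survive without a second derivative.

We show that it can survive even a jump in the first derivative of the nonlinearity. We consider the Bellman operator of stochastic control,

$$F(u)=-\Delta u+\max_{1\le i\le m}r_i[u]-f,\qquad r_i[u]=b_i\cdot\nabla u+c_iu-g_i. \tag{1.3}$$

A *policy* of $u$ is a measurable choice $\pi(x)$ of a maximizing index, and we put $F'(u)=-\Delta+b_\pi\cdot\nabla+c_\pi$. Newton's method $u_{n+1}=y_n$ is then Howard's policy iteration [9, 12].

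A simple instance is the minimal exit time equation

$$-u''+|u'|=1,\qquad u(\pm1)=0. \tag{1.4}$$

The second derivative of its nonlinearity is a Dirac mass. Yet in Example 3.1 the error $a$ in the switching point becomes about $a^2/2$ after a Newton step, and about $0.19a^3$ after a step of DHM.

For nonsmooth Hamiltonians, policy iteration is known to converge superlinearly, both after discretization [2, 14] and in function spaces [8, 10]. Quadratic rates have been obtained under smoothness assumptions [5, 12], and a cubic midpoint variant is known for linear quadratic control [6]. The idea of gaining order from the smallness of the set of near-ties comes from the theory of semismooth Newton methods [15]; see also the quadratic rates for control-constrained problems in [3]. Transversality is used in [16] to prove superlinear convergence of a Newton method for open-loop bang-bang control. We know of no earlier quadratic rate for (1.3) with controlled drift, and of no superquadratic rate for DHM on (1.3).

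Our hypotheses concern the solution $u^*$. Write $r_i=r_i[u^*]$, call $i$ *optimal* at $x$ if it maximizes $r_i(x)$, and let $\Gamma$ be the set where at least two controls are optimal.

$(\mathcal T_1)$ If $i\ne j$ are both optimal at $x$, then $\nabla(r_i-r_j)(x)\ne0$.

$(\mathcal T_2)$ At most two controls are optimal at any point, and $\Gamma$ does not meet the boundary.

Under $(\mathcal T_1)$, policy iteration is R-quadratic (Theorem 2.3). Under both conditions, DHM has the orders stated in the abstract (Theorem 2.4). For two controls and periodic boundary conditions, both hold for an open dense set of data (Proposition 2.5).

The mechanism is as follows. An error $\varepsilon$ produces a residual of size $\varepsilon$ in a layer of width $\varepsilon$, so the new error has a gradient of size $\varepsilon^2$. For DHM, however, the residual has almost zero mean across the layer and lies almost entirely on one side of $\Gamma$. The part of size $\varepsilon^2$ is therefore confined to the layer and vanishes on $\Gamma$, which is where the next step would feel it.

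Throughout, $U(x,r)$ denotes a Euclidean ball and $\|v\|=\max(|v|+|\nabla v|)$. Section 2 contains the theorems and their proofs, and Section 3 the examples.

## 2. Local convergence

Let $\Omega$ be the torus $\mathbb T^d$ or a bounded smooth domain in $\mathbb R^d$, $d\ge1$. On $\overline\Omega$, let $b_i,c_i$ be smooth, $g_i\in C^2$, and $f$ Lipschitz. Assume $c_i\ge0$, and $c_i>0$ on the torus. Fix $q\in(d,\infty)$ and let $X=W^{2,q}(\Omega)$, with zero boundary values if there is a boundary. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the equation, $q$ and $\lambda$.

Besides Schauder estimates, we use two classical facts [4, 7].

* An operator $-\Delta+\beta\cdot\nabla+c$ with bounded measurable coefficients and $c\ge0$ ($c\ge c_0>0$ on the torus) obeys the maximum principle. It maps $X$ isomorphically onto $L^q$, with an inverse controlled by the bounds on the coefficients.
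* The Green function of $1-\Delta$ on $\Omega$ satisfies $|G|+|\nabla_xG|\lesssim|x-y|^{1-d}$. So does the fundamental solution on bounded subsets of $\mathbb R^d$.

Call $A=-\Delta+\beta\cdot\nabla+c$ *stable* if its coefficients and its inverse $L^q\to X$ have norms $\lesssim1$. Every $F'(u)$ is stable. Call a set $E$ *$s$-thin* if $|E\cap U(x,r)|\lesssim sr^{d-1}$ for all $x$ and $r$.

We also need an elementary recursion. If $2\le\rho\le3$ and $\varepsilon_0$ is small, then

$$\varepsilon_{n+1}=\varepsilon_n^{\rho}\log^4(1/\varepsilon_n)\quad\text{implies}\quad\varepsilon_n\le\varepsilon_0^{\rho^n/2}. \tag{2.1}$$

Indeed, $\Lambda_n=\log(1/\varepsilon_n)$ increases and is at most $\rho^n\Lambda_0$. Hence $\rho^{-n}\Lambda_n=\Lambda_0-4\sum_{j<n}\rho^{-j-1}\log\Lambda_j\ge\Lambda_0/2$.

**Lemma 2.1.** *Let $E$ be $s$-thin, $0<s\le1/2$, let $|S|\le \mathbf 1_E$, and let $A$ be stable. Then*

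$$\sup_x\int_E|x-y|^{1-d}\,dy\lesssim s\log(1/s),\qquad \|A^{-1}S\|\lesssim s\log(1/s).$$

*Proof.* The ball $U(x,s)$ contributes $O(s)$ to the integral, and so does each of the $O(\log(1/s))$ dyadic annuli around it. Thus $\varphi=(1-\Delta)^{-1}S$ satisfies $\|\varphi\|\lesssim s\log(1/s)$. Now use $A^{-1}S=\varphi-A^{-1}(\beta\cdot\nabla\varphi+(c-1)\varphi)$ and $X\subset C^1$. □

**Lemma 2.2.** *Let $v\in W^{2,q}$ on a ball of fixed radius about $x_0$. Suppose that $\|v\|\lesssim1$ and $|\Delta v(x)-k|\lesssim|x-x_0|+\kappa$ there, with constants $|k|\lesssim1$ and $0\le\kappa\le1$. For each small $r$ there is an affine vector field $P_r$ such that*

$$|\nabla v-P_r|\lesssim r^2\log(1/r)+\kappa r\quad\text{on }U(x_0,r).$$

*Proof.* Up to a quadratic polynomial and a bounded harmonic function, $v$ is the Newtonian potential of $\Delta v-k$. The part of this source in $U(x_0,2r)$ contributes $O(r^2+\kappa r)$ to the gradient. On $U(x_0,r)$, the potential of the remaining part has third derivatives bounded by a multiple of

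$$\int_{2r<|y|\lesssim1}|y|^{-d-1}(|y|+\kappa)\,dy\lesssim\log(1/r)+\kappa/r.$$

Apply Taylor's formula to its gradient. □

**Theorem 2.3.** *The operator (1.3) has a unique zero $u^*\in X$, and policy iteration converges to it in $C^1$ from every $u_0\in X$. If $(\mathcal T_1)$ holds, then, once the error is small and nonzero,*

$$\|u_{n+1}-u^*\|\lesssim\|u_n-u^*\|^2\log\frac1{\|u_n-u^*\|}.$$

*In that case $\|u_n-u^*\|\le\theta^{2^n}$ for some $\theta<1$ and all large $n$.*

*Proof.* The first assertion is standard, and we recall the argument. Since $F'(u_n)u_{n+1}=f+g_{\pi_n}$, the iterates are bounded in $X$. Convexity gives $0\le F(u_{n+1})\lesssim\|u_{n+1}-u_n\|$. By the maximum principle the iterates decrease from $n=1$ on. They therefore converge in $C^1$, and weakly in $X$, to a zero $u^*$. Uniqueness also follows from the maximum principle. By Schauder estimates $u^*\in C^2(\overline\Omega)$, so $\Delta u^*$ is Lipschitz.

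Let $u$ have policy $\pi$ and Newton iterate $y$. Then

$$F'(u)(y-u^*)=\max_ir_i-r_\pi.$$

Let $a$ be the $L^\infty$ norm of the right side. Since $\pi$ is maximizing for $u$, we have $a\lesssim\|u-u^*\|$.

Where the right side is nonzero, $0<r_i-r_j\le a$ for an optimal $i$ and some $j$. For small $a$, compactness places such points near the set where $i$ and $j$ are both optimal. By $(\mathcal T_1)$, that set is covered by finitely many balls, in each of which a fixed directional derivative of $r_i-r_j$ is bounded below by a positive constant. Within such a ball, lines in that direction meet $\{|r_i-r_j|\le a\}$ in length $O(a)$. So the right side vanishes outside an $a$-thin set, and Lemma 2.1 gives

$$\|y-u^*\|\lesssim a^2\log(1/a), \tag{2.2}$$

with $y=u^*$ if $a=0$. The last assertion follows from (2.1). □

In DHM, let $\pi_n$ be the policy used in $F'(u_n)$. The following optional rule for the policy in $F'(z_n)$ uses only quantities that are computed anyway.

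**Tie rule.** Let $\gamma_n=\max_ir_i[z_n]-r_{\pi_n}[z_n]$ and $s_n=\|\gamma_n\|_\infty$. Put $\tau_n=(s_n\log s_n)^2$, with $\tau_n=0$ if $s_n=0$. Keep the control $\pi_n(x)$ where $\gamma_n(x)\le\tau_n$, and use a maximizing control for $z_n$ elsewhere.

**Theorem 2.4.** *Assume $(\mathcal T_1)$ and $(\mathcal T_2)$, and let $\lambda>-1$, $\lambda\ne0$. Consider any row of the following table.*

| Case | Drifts $b_i$ | $\lambda$ | Tie rule | $\rho$ |
|---|---|---|---|---|
| (i) | all equal | arbitrary | no | $3$ |
| (ii) | arbitrary | $-2/3$ | yes | $3$ |
| (iii) | arbitrary | $-2/3$ | no | $1+\sqrt3$ |
| (iv) | arbitrary | arbitrary | no | $5/2$ |

*There is $r>0$ such that, for every $u_0\in X$ with $\|u_0-u^*\|<r$, DHM is well defined, converges to $u^*$ in $C^1$, and satisfies*

$$\|u_{n+1}-u^*\|\le\|u_0-u^*\|^{\rho^n/4},\qquad n=0,1,2,\dots \tag{2.3}$$

*Proof.* If $\Gamma$ is empty, then $F$ is affine near $u^*$ and $u_1=u^*$. Otherwise put $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $D=\{\delta<\delta_0\}$. We fix $\delta_0$ so small that the following description holds even on $\{\delta<2\delta_0\}\Subset\Omega$. On each component only two controls $i,j$ compete, and all others lose by a fixed margin. There we set

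$$w=r_i-r_j,\qquad B=(b_i-b_j)\cdot\nabla+(c_i-c_j).$$

Then $|\nabla w|\gtrsim1$, and $|w|$ is comparable to $\delta$. Outside $D$, every function $C^1$-close to $u^*$ has the optimal policy.

For small $\varepsilon>0$ put

$$\Lambda=\log(1/\varepsilon),\qquad\vartheta=\varepsilon^{\rho-2}\Lambda^2,\qquad\varepsilon_+=\varepsilon^\rho\Lambda^4.$$

Let $\kappa=\kappa(\varepsilon)$ equal $\varepsilon$ in case (ii), and $\varepsilon^{2/\rho}\Lambda^2$ otherwise. In cases (ii)–(iv) we have $\kappa\le\vartheta$ and $\kappa\le\sqrt\varepsilon$. In case (iii) this uses $\rho(\rho-2)=2$.

The induction hypothesis on the error $e=u-u^*$ is

$$\|e\|\le\sqrt\varepsilon,\qquad |e|+|\nabla e|\le\varepsilon+C_0\delta^2, \tag{2.4}$$

$$|\Delta e|\le\kappa+C_0\delta. \tag{2.5}$$

We shall prove the same bounds, with $\varepsilon_+$ in place of $\varepsilon$, for the next error $e_+$. The symbol $C_1$ denotes constants independent of $C_0$, and $C_0$ is fixed larger than all of them. Other constants may depend on $C_0$. We drop the index $n$.

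*Step 1: the residual.* This step and the next use only (2.4). On $D$ put

$$\eta=Be,\qquad\xi=B(y-u^*),\qquad\zeta=B(z-u^*)=(1+\lambda)\eta-\lambda\xi.$$

Let $\chi_*,\chi_u,\chi_z$ be the indicators of the sets where the policies used at $u^*,u,z$ choose $i$. Apart from ties, they are the indicators of $\{w>0\}$, $\{w+\eta>0\}$ and $\{w+\zeta>0\}$. In case (ii), $\chi_z$ is changed to $\chi_u$ where $|w+\zeta|\le\tau$.

By (2.4),

$$|\eta|\lesssim\varepsilon+\min(\sqrt\varepsilon,\delta^2)\le\varepsilon+\varepsilon^{1/4}\delta. \tag{2.6}$$

Hence $\chi_u\ne\chi_*$ only where $|w|\lesssim\varepsilon$. The number $a$ in (2.2) is the essential supremum of $|w|$ on this set. So $a\lesssim\varepsilon$, and

$$|\xi|\lesssim\|y-u^*\|\lesssim\varepsilon^2\Lambda.$$

Thus $\zeta$ also obeys (2.6). For a large constant $M$, the three policies agree outside the $\varepsilon$-thin layer

$$N=\{x\in D:|w|\le M\varepsilon\}.$$

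The operator $A$ in (1.2) therefore differs from $F'(u^*)$ by $O(\varepsilon^{1/q})$ as a map $X\to L^q$, and it is stable.

We have $Ae_+=Ae-F(u)=:R$. The function $R$ vanishes outside $N$, and on $N$

$$\begin{aligned}
R&=w_+-(w+\eta)_++\eta\,[(1-\mu)\chi_u+\mu\chi_z]\\
&=\mu\eta(\chi_z-\chi_u)-w(\chi_u-\chi_*).
\end{aligned}\tag{2.7}$$

Here $w_+=\max(w,0)$, and likewise for $(w+\eta)_+$. Since $|R|\lesssim\varepsilon$, Lemma 2.1 yields

$$\|e_+\|\lesssim\varepsilon^2\Lambda. \tag{2.8}$$

*Step 2: the residual near $\Gamma$.* Where $\chi_z\ne\chi_u$, the number $-w$ lies between $\eta$ and $\zeta$. Since $1+\lambda>0$, at such points

$$|w|\ge\min(1,1+\lambda)|\eta|-|\lambda\xi|. \tag{2.9}$$

By (2.7), in all four cases,

$$|R|\le C_1\delta+O(\varepsilon^2\Lambda). \tag{2.10}$$

We claim that in case (ii)

$$\tau\lesssim\varepsilon\vartheta,\qquad |R|\le C_1\delta. \tag{2.11}$$

The gain $\gamma$ is supported in $N$ and is at most $|w+\zeta|$. So $s\lesssim\varepsilon$, which proves the first bound. If $a=0$, then $\xi=0$ and the second follows from (2.9).

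Suppose $a>0$. There is a point $\bar x$ with $|w(\bar x)|=a$, every neighbourhood of which meets $\{\chi_u\neq\chi_*\}$ in positive measure. Every neighbourhood also contains an open set where $|w|>a$, and $\chi_*$ is constant near $\bar x$. Thus $\chi_u$ takes both values on sets of positive measure arbitrarily near $\bar x$. By continuity, $w+\eta=0$ at $\bar x$, and by (2.2)

$$s\ge|w+\zeta|(\bar x)=\tfrac23|\eta-\xi|(\bar x)\ge a/2.$$

Using (2.2) again, $\|\xi\|_\infty\lesssim\tau/\log(1/s)$. Where $\chi_z\ne\chi_u$, the tie rule gives $\frac23|\eta-\xi|\ge|w+\zeta|>\tau$. For small $\varepsilon$ this forces $|\xi|\le|\eta|/8$, and (2.9) becomes $|w|\ge|\eta|/4$. This proves (2.11).

*Step 3: smoothing.* Let $t$ and $h$ be the convolutions of $w$ and $\eta$ with a smooth even mollifier of radius $\varepsilon$. On $D$ we have $|t-w|\lesssim\varepsilon$, the function $h$ obeys (2.6), and $\nabla t\to\nabla w$ uniformly as $\varepsilon\to0$. We claim that on $N$

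$$|t-w|+|h-\eta|\lesssim\varepsilon\vartheta,\qquad|\nabla^2t|+|\nabla^2h|\lesssim\vartheta/\varepsilon, \tag{2.12}$$

$$|\nabla h|\lesssim\vartheta\ \text{ in (i), (iv)},\qquad|\nabla h|^2\lesssim\vartheta\ \text{ in (ii), (iii)}. \tag{2.13}$$

The mollifier preserves affine functions. It therefore suffices to approximate $w$ and $\eta$ by affine functions within $O(\varepsilon\vartheta)$ on each ball $U(x_0,M'\varepsilon)$, with $x_0\in\Gamma$ and $M'$ fixed, and to check (2.13) for the slope of the approximation to $\eta$.

Since $\Delta u^*$ is Lipschitz, Lemma 2.2 applies to $u^*$ with $\kappa=0$. As $u^*$ and the coefficients are $C^2$, it follows that $w$ is affine up to $O(\varepsilon^2\Lambda)$ on the ball.

On the same ball, $|e|+|\nabla e|\lesssim\varepsilon$. Freezing the coefficients of $B$ gives

$$\eta=(b_i-b_j)(x_0)\cdot\nabla e+\text{const}+O(\varepsilon^2).$$

This settles case (i).

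In the other cases, (2.5) lets us apply Lemma 2.2 to $e$. On $U(x_0,M'\varepsilon)$ the approximation error is $O(\varepsilon^2\Lambda+\kappa\varepsilon)=O(\varepsilon\vartheta)$. To bound the slope, start at radius $r=\sqrt\varepsilon$. On that ball $|\nabla e|\lesssim\varepsilon$ by (2.4), so $|\nabla P_r|\lesssim\sqrt\varepsilon\Lambda$. Halving $r$ changes $\nabla P_r$ by $O(r\Lambda+\kappa)$. Summing down to $M'\varepsilon$ gives

$$|\nabla P_{M'\varepsilon}|\lesssim(\sqrt\varepsilon+\kappa)\Lambda\lesssim\sqrt\varepsilon\Lambda.$$

This is $O(\vartheta)$ in case (iv), and its square is $O(\vartheta)$ in cases (ii) and (iii).

*Step 4: a field confined to the layer.* For real $t,h$ define

$$\Psi(t,h)=\frac{t_+^3-(t+h)_+^3}{6}+\frac h2\Big[(1-\mu)(t+h)_+^2+\mu\big(t+(1+\lambda)h\big)_+^2\Big].$$

This function is homogeneous of degree three and has a locally Lipschitz gradient. It vanishes when the three numbers $t$, $t+h$, $t+(1+\lambda)h$ are nonpositive. When they are nonnegative, $\mu\lambda=-\frac12$ gives

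$$\Psi=-\frac{2+3\lambda}{12}\,h^3.$$

If $|t|\le\min(1,1+\lambda)|h|$ and $th<0$, then $\Psi$ differs from one of these two expressions by $|t|^3/6$. Together with homogeneity, this shows that

$$|\Psi_t|\le C_1t^2,\qquad\Psi_t=0\ \text{ if }|t|\ge\max(1,1+\lambda)|h|. \tag{2.14}$$

For $\lambda=-2/3$, both statements hold for $\Psi_h$ as well.

From now on, derivatives of $\Psi$ are evaluated at $(t(x),h(x))$. With $\nu=\nabla t\cdot\nabla h/|\nabla t|^2$, put

$$V=\frac{\Psi_t\nabla t}{|\nabla t|^2}\ \text{ in (i), (iv)},\qquad
V=\frac{\Psi_t\nabla t+\Psi_h(\nabla h-2\nu\nabla t)}{|\nabla t|^2}\ \text{ in (ii), (iii)}.$$

By (2.14) and the bound (2.6) for $h$, this field is supported in $N$ if $M$ was chosen large enough. Extend it by zero. It is Lipschitz, and

$$|V|\lesssim\varepsilon^2\mathbf 1_N,\qquad|V|\le C_1\delta^2+O(\varepsilon^2\vartheta^2). \tag{2.15}$$

On $N$, first derivatives of $\Psi$ are $O(\varepsilon^2)$ and second derivatives are $O(\varepsilon)$. Write $t_k=\partial_kt$ and $h_k=\partial_kh$. In cases (ii) and (iii), (2.12) and (2.13) give, almost everywhere,

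$$\partial_kV_l=\frac{\Psi_{tt}t_kt_l+\Psi_{th}(h_kt_l+t_kh_l-2\nu t_kt_l)}{|\nabla t|^2}+O(\varepsilon\vartheta).$$

In cases (i) and (iv), the same formula holds without the $\Psi_{th}$ term. That term is symmetric in $k,l$ and has zero trace. Hence in all cases

$$|\operatorname{div}V-\Psi_{tt}|+|\partial_kV_l-\partial_lV_k|\lesssim\varepsilon\vartheta\,\mathbf 1_N. \tag{2.16}$$

Next compare (2.7) with

$$\Psi_{tt}=t_+-(t+h)_++h\big[(1-\mu)\mathbf 1_{\{t+h>0\}}+\mu\mathbf 1_{\{t+(1+\lambda)h>0\}}\big].$$

We use (2.12), the bound $|\xi|\lesssim\varepsilon\vartheta$ and, in case (ii), the bound on $\tau$ in (2.11). They show that the two indicators equal $\chi_u$ and $\chi_z$ outside the set $E\subset N$ where $|t+h|\lesssim\varepsilon\vartheta$ or $|t+(1+\lambda)h|\lesssim\varepsilon\vartheta$.

On $N$, the gradients of $t+h$ and $t+(1+\lambda)h$ are uniformly close to $\nabla w$. Each of the line segments used in Theorem 2.3 meets $N$ in an interval, and hence meets $E$ in length $O(\varepsilon\vartheta)$. So $E$ is $\varepsilon\vartheta$-thin, and

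$$|R-\operatorname{div}V|\lesssim\varepsilon\vartheta\,\mathbf 1_N+\varepsilon\,\mathbf 1_E. \tag{2.17}$$

*Step 5: the new error.* Let $K$ be the convolution kernel of $(1-\Delta)^{-1}$ on $\mathbb T^d$, or on $\mathbb R^d$ if $\Omega$ is a domain. Put

$$\varphi=K*\operatorname{div}V=\sum_k\partial_kK*V_k.$$

From $\Delta V_l=\partial_l\operatorname{div}V+\sum_k\partial_k(\partial_kV_l-\partial_lV_k)$ we obtain

$$\partial_l\varphi+V_l=K*V_l-\sum_k\partial_kK*(\partial_kV_l-\partial_lV_k).$$

Lemma 2.1, (2.15) and (2.16) now give

$$|\varphi|+|\nabla\varphi+V|+|\Delta\varphi+\operatorname{div}V|\lesssim\varepsilon^2\vartheta\Lambda. \tag{2.18}$$

If $\Omega$ has a boundary, multiply $\varphi$ by a fixed cutoff in $C_c^\infty(\Omega)$ that equals one on $D$. This preserves (2.18), because $V=0$ outside $D$. So we may assume $\varphi\in X$.

By (2.15), (2.17) and (2.18),

$$|A(e_+-\varphi)|\lesssim\varepsilon\vartheta\,\mathbf 1_N+\varepsilon\,\mathbf 1_E+\varepsilon^2\vartheta\Lambda.$$

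Lemma 2.1 and stability yield $\|e_+-\varphi\|\lesssim\varepsilon^2\vartheta\Lambda=\varepsilon^\rho\Lambda^3$. Consequently

$$|e_+|+|\nabla e_+|\le C_1\delta^2+O(\varepsilon^\rho\Lambda^3). \tag{2.19}$$

*Step 6: induction.* Estimates (2.8) and (2.19) give (2.4) for $e_+$ with parameter $\varepsilon_+$. Moreover,

$$|\Delta e_+|\le|R|+C_1(|e_+|+|\nabla e_+|).$$

By (2.8) and (2.10), this is at most $C_1\delta+O(\varepsilon^2\Lambda)$. Outside case (ii) we have $\kappa(\varepsilon_+)\ge\varepsilon^2\Lambda^2$, so (2.5) follows. In case (ii), (2.11) and (2.19) give $|\Delta e_+|\le C_1\delta+\varepsilon_+$, which is again (2.5).

Finally, let $\varepsilon_0=\|u_0-u^*\|$ be small and positive. The initial error satisfies (2.4) with $\varepsilon=\varepsilon_0$. By (2.8) and (2.10), the error of $u_1$ satisfies both (2.4) and (2.5) with $\varepsilon=\varepsilon_0$. By induction, the error of $u_{n+1}$ satisfies them with the $\varepsilon_n$ of (2.1). Hence $\|u_{n+1}-u^*\|\le\sqrt{\varepsilon_n}$, which gives (2.3). □

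**Proposition 2.5.** *Fix $b_i$ and $c_i$. Among the data $(f,g_1,\dots,g_m)$ allowed above, those satisfying $(\mathcal T_1)$ form an open dense set for the norm of $C^{1/2}\times(C^1)^m$. For $m=2$ and $\Omega=\mathbb T^d$, condition $(\mathcal T_2)$ always holds.*

*Proof.* Bounded sets of data give solutions bounded in $C^{2,1/2}$. By compactness and uniqueness, $u^*\in C^2$ depends continuously on the data, and so does each $r_i\in C^1$. Hence $(\mathcal T_1)$ is an open condition.

For density, take a smooth $\tilde u\in X$ close to $u^*$ in $C^{2,1/2}$. This is possible because $(1-\Delta)u^*$ is Lipschitz. Take smooth $\tilde g_i$ close to $g_i$ in $C^1$, and set $\tilde r_i=b_i\cdot\nabla\tilde u+c_i\tilde u-\tilde g_i$. By Sard's theorem, adding small constants to the $\tilde g_i$ makes zero a regular value of every $\tilde r_i-\tilde r_j$ with $i\ne j$.

Put $\tilde f=-\Delta\tilde u+\max_i\tilde r_i$. This function is Lipschitz. It is close to $f$ in $C^{1/2}$, because the two maxima are uniformly close and have bounded Lipschitz constants. The new data have solution $\tilde u$ and satisfy $(\mathcal T_1)$. The last assertion is immediate. □

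**Remark 2.6.** (a) By Theorem 2.3, finitely many steps of policy iteration bring any starting point into the ball of Theorem 2.4.

(b) As in the smooth case, a step of DHM inverts two operators, so its higher order does not by itself make it cheaper than Newton's method. However, Theorem 2.4 also holds for the Chebyshev form

$$u_{n+1}=y_n-F'(u_n)^{-1}\big(A_n-F'(u_n)\big)(y_n-u_n),$$

which inverts only $F'(u_n)$. Here $F'(u)e_+=R-\mu\xi(\chi_z-\chi_u)$. The extra term is $O(\varepsilon^2\Lambda)\mathbf 1_N$, and in case (ii) it is at most $C_1\delta$ by Step 2. Thus (2.8), (2.10), (2.11) and (2.17) persist, and the proof applies with $F'(u)$ in place of $A$.

(c) We do not know whether the exponents in cases (iii) and (iv) are sharp. The theorems concern the undiscretized equation, and they do not cover controlled diffusion.

## 3. Numerical Examples

All examples are posed on $(-1,1)$ with zero boundary values.

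**Example 3.1.** The solution of (1.4) has derivative $v^*(x)=-\operatorname{sign}(x)(1-\mathrm e^{-|x|})$. Thus $\Gamma=\{0\}$, and $(\mathcal T_1)$ and $(\mathcal T_2)$ hold.

Let $a>0$ be small. Suppose that $u_n'(x)=v^*(x-a)$ for $x\le a$, and $u_n'<0$ for $x>a$. If the operator inverted in the step switches its control at $\sigma\in(0,a]$, substitution shows that

$$u_{n+1}'(x)=v^*(x-a)-k\,\mathrm e^{-|x-\sigma|},\qquad k=\frac{\mathrm e\,a-\sinh a}{\mathrm e-\cosh\sigma}.$$

Put $T(a,\sigma)=-\log(\mathrm e^{-a}+k\,\mathrm e^{-\sigma})$. Policy iteration has $\sigma=a$. DHM with $\lambda=-1/2$ has $2\mathrm e^{-\sigma}=\mathrm e^{-a}+\mathrm e^{-T(a,a)}$. In both cases the new iterate has the assumed form, with $a$ replaced by $T(a,\sigma)$. Expanding gives, respectively,

$$a_{n+1}=\tfrac12a_n^2+O(a_n^3),\qquad a_{n+1}=\frac{4\mathrm e-3}{24(\mathrm e-1)}\,a_n^3+O(a_n^4).$$

From $a_0=0.1$ the recursions give the following values.

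| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| Policy iteration | $4.5\cdot10^{-3}$ | $1.0\cdot10^{-5}$ | $5.1\cdot10^{-11}$ |
| DHM, $\lambda=-1/2$ | $1.7\cdot10^{-4}$ | $8.7\cdot10^{-13}$ | $1.3\cdot10^{-37}$ |

Since $\|u_n-u^*\|\ge|v^*(a_n)|$, the order two in Theorem 2.3 cannot be raised.

**Example 3.2.** The equation $-u''+(u+x)_+=x_+$ has solution $u^*=0$ and belongs to case (i). The Green function of $F'(0)$ takes the value $G_0=(1-\mathrm e^{-2})/2$ at $(0,0)$.

Let $\lambda=-2/3$. Suppose that $a=u_n(0)>0$ and $\|u_n''\|_\infty$ are small, and that $b=u_n'(0)$ satisfies $|b|\le2a$. This holds for $u_0=a(1-x^2)$. Then $y_n=\frac12G_0a^2+o(a^2)$ on $|x|\le2a$. The policies of $u_n$ and $z_n$ switch at

$$x_u=-a+ab+o(a^2),\qquad x_z=-\frac a3+\frac{ab}9-\frac{G_0a^2}3+o(a^2).$$

The residual (2.7) is $R=|x|\mathbf 1_{(x_u,0)}-\frac34u_n\mathbf 1_{(x_u,x_z)}$, so

$$\int R\,dx=\tfrac14G_0a^3+o(a^3),\qquad\int xR\,dx=o(a^3).$$

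Expanding the Green function of $A_n$ to first order on the left of $0$ gives

$$u_{n+1}(0)=\tfrac14G_0^2a^3(1+o(1)),\qquad u_{n+1}'(0)=-(\coth1+o(1))\,u_{n+1}(0).$$

Also $\|u_{n+1}''\|_\infty=O(a)$, so the assumptions persist. Thus the order three in case (i) cannot be raised.

**Example 3.3.** Let $k\ge3$ be odd. The equation $-u''+(u+x^k)_+=(x^k)_+$ has solution $u^*=0$ and violates $(\mathcal T_1)$.

Suppose that $a=u_n(0)>0$ is small and $\|u_n'\|_\infty\lesssim a$. The Newton residual equals $|x|^k$ on an interval $(-a^{1/k}(1+o(1)),0)$ and vanishes elsewhere. Policy iteration therefore gives

$$u_{n+1}(0)=\frac{G_0}{k+1}\,a^{1+1/k}(1+o(1)),\qquad\|u_{n+1}'\|_\infty\lesssim u_{n+1}(0).$$

Its order is exactly $1+1/k$. Without transversality, no fixed order above one can be guaranteed for policy iteration.
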